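# Beyond Truthfulness: Collusion by Pairs of Relays and a Characterization of the Product Auction for Relay Selection in D2D Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station hires one relay for each of several destination nodes through a reverse auction. Aditya et al. gave a truthful auction that minimizes the *sum* of the destinations' costs per bit. We ask which auctions remain safe when two relays coordinate their bids. We consider deterministic, individually rational auctions with fixed transmission power, more relays than destinations, and all links usable. If the *product* of the costs per bit is minimized, then no group of relays can misreport so that all its members strictly gain. Our main result is a converse. Suppose that an auction 1) is Pareto efficient in the costs per bit, 2) keeps its winners when a loser raises its bid, and 3) cannot be manipulated by one or two relays. If the data rates are generic, or if the auction's critical bids are continuous, then it has the winners and payments of the product auction at almost every bid vector. None of the three conditions can be dropped. For almost every rate matrix with at least two destinations, the sum auction can be manipulated by two relays. We also show that its constant data rate version is not truthful, and that the product auction repairs it.

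## 1 Introduction

Device-to-Device (D2D) communication lets a base station (BS) reach a poorly covered user through another user that acts as a relay. Relaying drains the relay's battery, so the BS must pay for it, and only the relay knows its own cost. This makes a reverse auction a natural way to select relays.

When the transmission power is fixed, the Vickrey-Clarke-Groves (VCG) auction hires the cheapest relays, whatever data rates they provide. Aditya, Pancholi, Priyanka and Kasbekar [1] therefore score each relay-destination link by its *cost per bit*, the relay's bid divided by the link's data rate. They select the assignment with the smallest sum of scores and prove that this can be done truthfully. We call their mechanism the *sum auction*.

Truthfulness does not single out the sum. The BS could minimize any strictly increasing function of the scores and still obtain a truthful auction. However, relays are nearby devices that can communicate directly, and two of them may have the same owner. Hence we ask: *which ways of trading off the destinations' costs per bit survive when two relays coordinate their bids?*

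We study deterministic, individually rational auctions with more relays than destinations and all links usable. Our results are as follows.

- The *product auction*, which minimizes the product of the scores, cannot be manipulated to the strict benefit of every member of any group (Theorem 1). The geometric mean of its data rates is never below that of VCG. It needs one matching computation and one shortest path computation.
- **The product auction is the only possibility** (Theorem 2). Consider any auction that is Pareto efficient in the scores, keeps its winners when a loser raises its bid, and resists groups of size at most two. If the rates are generic or the critical bids are continuous, then its winners and payments are those of the product auction, except at ties. This holds for each rate matrix separately, and the auction need not be symmetric or optimize any objective.
- With at least two destinations, two relays can manipulate the sum auction for almost every rate matrix (Theorem 3). Their gains can be arbitrarily large (Example 1).
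- The auction in [1] for the constant data rate case is not truthful under any payment rule (Example 2). A version of the product auction is truthful in that case and resists all groups (Proposition 2).

Section 2 reviews related work and Section 3 formulates the problem. Section 4 shows the limitations of the sum auction. Section 5 describes the product auction, Section 6 proves its uniqueness, and Section 7 compares it with other auctions. Section 8 concludes.

## 2 Related Work

After taking logarithms, the product auction is a VCG mechanism for an assignment market with additive offsets. Competitive prices in such markets are due to Shapley and Shubik [2]. Leonard [3] identified the extreme competitive prices with VCG payments, and Demange and Gale [4] proved their resistance to coalitions. Section 5 adapts these classical ideas, and we claim no novelty for its technique. The product objective goes back to Nash [5], and product-optimal matchings with path-based prices also appear in fair division, e.g., in [6]. The tree used in Section 6 is known from [7] and [8].

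Several characterizations of Vickrey-type mechanisms are known. Morimoto and Serizawa [9] characterize the minimum price Walrasian rule using efficiency in the participants' utilities. In our model that notion ignores the data rates. Ashlagi and Serizawa [10] characterize the multi-unit Vickrey auction using anonymity in welfare, which an auction that responds to channel quality does not have. Our device of moving bids one at a time towards a common value is in the spirit of their argument.

Mishra and Quadir [11] and Nath and Sen [12] study mechanisms in which no bidder can change the others' allocation without changing its own. The former treat a single object, and the latter require rich valuation domains. Our relays have one private parameter, and our main theorem imposes such a condition only on losers.

Stronger notions of robustness than ours leave only posted price or priority mechanisms in the settings of [13], [14] and, for a single item, [15]. Our notion is weak group strategy-proofness. Milgrom and Segal [16] show that it holds for the large family of deferred-acceptance auctions, so on its own it is far from determining an auction.

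To our knowledge, it was not known that this notion, combined with Pareto efficiency for the *destinations* and the condition on losers, determines the winners and payments.

## 3 Network Model and Problem Formulation

### 3.1 Network Model

We use the constant power model of [1]. There is a set $\mathbf R$ of $R$ relays and a set $\mathbf D$ of $D$ destinations, with $R>D\ge1$. If relay $i$ serves destination $j$, the data rate is $\Gamma_{i,j}>0$. The BS knows the matrix $\Gamma$, which may come from any relaying scheme. We assume that every link passes the interference test of [1] (see Remark 1).

A selected relay $i$ incurs the cost $b_i=\alpha_i(P+P_{c,i})$, whichever destination it serves. Its valuation of power $\alpha_i>0$ is private, while the transmission power $P$ and processing power $P_{c,i}$ are known. So we let each relay bid $b_i\in(0,\infty)$ directly.

An *assignment* is an injective map $m:\mathbf D\to\mathbf R$, and $R_m$ denotes its image. The *cost per bit* of link $(i,j)$ is
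$$x_{i,j}=b_i/\Gamma_{i,j}.$$

### 3.2 Game Formulation

An *auction* maps each bid vector to an assignment $m$ and to payments. It may depend on $\Gamma$ in any way. The relays in $R_m$ are the *winners*, and each is paid at least its bid (individual rationality). The other relays are *losers* and are paid nothing. A winner's utility is its payment minus its true cost, and a loser's utility is zero.

A nonempty set $T$ of relays *can manipulate* the auction if, for some true costs, its members can misreport so that each gets strictly higher utility than under truthful bidding. The other relays bid truthfully, and there are no side payments. An auction is:

1. *truthful* if no single relay can manipulate it;
2. *pair-proof* if no set of one or two relays can manipulate it;
3. *group-proof* if no set of relays can manipulate it;
4. *efficient* if, at every bid vector, no other assignment lowers the cost per bit of some destination without raising that of another;
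5. *loser-independent* if the set of winners stays the same when a loser raises its bid;
6. *winner-independent* if the set of winners stays the same when a winner lowers its bid.

Any auction that minimizes a strictly increasing function of the $D$ costs per bit, and breaks ties by a fixed order, is efficient and loser-independent.

### 3.3 Some Terminology and Notation

We write $S-i+l$ for $(S\setminus\{i\})\cup\{l\}$. Put $y_i=\ln b_i$, $\ell_{i,j}=-\ln\Gamma_{i,j}$ and
$$L_y(m)=\sum_{j}\big(y_{m(j)}+\ell_{m(j),j}\big)=\ln\prod_j x_{m(j),j}.$$

A bid vector is *tie-free* if the numbers $\min\{L_y(m):R_m=S\}$ are distinct for distinct sets $S$ of size $D$. The other vectors $y$ lie in finitely many hyperplanes.

The matrix $\Gamma$ is *generic* if
$$\prod_{t=1}^n\Gamma_{i_t,j_t}\ne\prod_{t=1}^n\Gamma_{i_{t+1},j_t}\qquad(i_{n+1}=i_1)$$
for all $n\ge2$, distinct relays $i_1,\dots,i_n$ and distinct destinations $j_1,\dots,j_n$. This holds with probability one if the rates have a joint density.

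We use the standard threshold description of truthful auctions [17]. Take an efficient truthful auction and fix all bids except $b_i$. Relay $i$ wins if $b_i$ is small enough, since otherwise it could replace any winner. It loses if $b_i$ is large enough, since otherwise a loser could replace it.

By truthfulness, all winning bids of $i$ receive the same payment $\tau_i$, and $i$ wins when $b_i<\tau_i$. By individual rationality, it loses when $b_i>\tau_i$. We call $\tau_i$, which is a function of the other bids, the *critical bid* of $i$. The utility of $i$ under truthful bidding is $\max(\tau_i-b_i,0)$. Conversely, if every relay has such a threshold and winners are paid their thresholds, then the auction is truthful.

## 4 The Sum Auction and Its Limitations

### 4.1 Constant Power Case

The sum auction minimizes $\sum_j x_{m(j),j}$ and is truthful [1, Theorem 3]. Its payment to a winner $i$ is the critical bid
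$$\tau_i=\max_j\ \Gamma_{i,j}\,(w_{-i}-w_{-i,-j}).\tag{1}$$
Here $w_{-i}$ is the minimum sum without relay $i$, and $w_{-i,-j}$ is the minimum sum without relay $i$ and destination $j$.

**Example 1.** Let $K\ge10$. There are two destinations. Relays 1 and 2 have rates $(K,1)$, and relay 3 has rates $(1,K)$. The true costs are $(1,2,K/2)$.

Under truthful bidding, relay 1 serves destination 1 and relay 3 serves destination 2. Relay 1 is paid $2$, so relays 1 and 2 have utilities $1$ and $0$.

If relays 1 and 2 both bid $1/K$, then both win. By (1), each is paid
$$K\Big(\frac1{K^2}+\frac12-\frac1K\Big)>\frac K2-1.$$
Both utilities now exceed $K/2-3$, and the rate of destination 2 falls from $K$ to $1$.

### 4.2 Constant Data Rate Case

In this case destination $j$ requires a rate $\Gamma_j$. To provide it, relay $i$ needs the total power $\bar P_{i,j}=P_{i,j}+P_{c,i}>0$, which costs $\alpha_i\bar P_{i,j}$. The auction in [1] minimizes $\sum_j\alpha_{m(j)}\bar P_{m(j),j}/\Gamma_j$. Theorem 4 of [1], whose proof is omitted there, states that this auction is truthful. The next example shows that the statement is false.

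**Example 2.** Let $\Gamma_1=1$ and $\Gamma_2=4$. Each of three relays needs power $1$ for destination 1 and power $2$ for destination 2. The links of relay $i$ then have weights $\alpha_i$ and $\alpha_i/2$. Let $\alpha_2=2$ and $\alpha_3=10$.

If relay 1 declares $1$, it serves destination 1 for some payment $p$. If it declares $3$, it serves destination 2 for some payment $p'$. Truthfulness at $\alpha_1=1$ requires $p-1\ge p'-2$. Truthfulness at $\alpha_1=3$ requires $p'-6\ge p-3$. Together these give $3\le p'-p\le1$, so no payment rule works.

## 5 The Product Auction

### 5.1 Prices per Bit

Fix a set $S$ of $D$ relays and the log-bids $y_{-S}$ of the other relays. Let $m$ minimize $\sum_j\ell_{m(j),j}$ among assignments with $R_m=S$. Form a directed graph on $\mathbf D\cup\{0\}$ with the following arcs:

- an arc $0\to j$ of length $\min_{l\notin S}(y_l+\ell_{l,j})$;
- an arc $j\to j'$ of length $\ell_{m(j),j'}-\ell_{m(j),j}$.

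A negative cycle would give a better assignment of $S$, so there is none. Let $\pi_j$ be the distance from $0$ to $j$. Define
$$\theta_{m(j)}=\pi_j-\ell_{m(j),j},\qquad \theta_l=y_l\ \ (l\notin S),\qquad \sigma_{i,j}=\theta_i+\ell_{i,j}-\pi_j .$$
A link is *tight* if $\sigma_{i,j}=0$, and an assignment is tight if all its links are. For all log-bids of the relays in $S$ and every assignment $m'$, the definitions give
$$L_y(m')=\sum_j\pi_j+\sum_j\sigma_{m'(j),j}+\sum_{i\in S\cap R_{m'}}(y_i-\theta_i).\tag{2}$$

**Lemma 1.**

(a) All $\sigma_{i,j}$ are nonnegative, and $m$ is tight. For each $i\in S$ there is a tight assignment $m_i$ with relay set $S-i+l$ for some $l\notin S$.

(b) If $i\in S$ and $y_i<\theta_i$, then every minimizer of $L_y$ uses $i$, whatever the other relays in $S$ bid.

(c) If $y_i\le\theta_i$ for all $i\in S$, then $m$ minimizes $L_y$. If $y_i>\theta_i$ for some $i\in S$, then $L_y(m_i)<L_y(m)$.

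*Proof.* (a) Nonnegativity is the triangle inequality for the distances $\pi_j$, and $m$ is tight by definition. Let $i=m(j)$, and let $0\to j_1\to\dots\to j_n=j$ be a simple shortest path. Give $j_1$ a relay $l\notin S$ that attains the length of the first arc. Give each $j_{t+1}$ the relay $m(j_t)$, and keep $m$ elsewhere. This is the required $m_i$.

(b) Suppose that $m'$ does not use $i$. Put $i_0=i$. As long as $i_{t-1}\in S$, put $j_t=m^{-1}(i_{t-1})$ and $i_t=m'(j_t)$. The map $m'\circ m^{-1}$ is injective and never takes the value $i_0$. So the sequence has no repetition and ends at some $i_n\notin S$.

Replace $m'$ by $m$ on $j_1,\dots,j_n$. The new assignment uses $i$ instead of $i_n$, and its new links are tight. By (2), $L_y$ changes by at most $y_i-\theta_i<0$.

(c) If $y_i\le\theta_i$ on $S$, then (2) is at least $\sum_j\pi_j+\sum_{i\in S}(y_i-\theta_i)=L_y(m)$. The second claim holds because $L_y(m_i)=L_y(m)-(y_i-\theta_i)$. ∎

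By (c), $\theta_i$ does not depend on the choice of $m$. We write it as $\theta_i(S,y_{-S})$ when needed.

### 5.2 Constant Power Case

The steps of the auction are given in Fig. 1.

> 1. Select an assignment $m$ that minimizes $\prod_jx_{m(j),j}$. Break ties by a fixed order of the assignments.
> 2. Compute the distances $\pi_j$ for $S=R_m$.
> 3. Pay the relay $i=m(j)$ the price $e^{\pi_j}$ per bit, that is, $e^{\pi_j}\Gamma_{i,j}=e^{\theta_i}$ in total.
>
> **Fig. 1.** The product auction.

**Theorem 1.** For every rate matrix, the product auction has the following properties.

(i) It is individually rational, efficient, loser-independent and winner-independent.

(ii) If a set of relays misreports and all its members then win, no member gains. In particular, the auction is group-proof.

(iii) At every bid vector, the geometric mean of its data rates is at least that of every assignment of the VCG winners, which are the $D$ lowest bidders.

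*Proof.* (i) Individual rationality follows from Lemma 1(c). Efficiency and loser-independence hold because the objective is strictly increasing and ties are broken by a fixed order. If a winner lowers its bid, the new minimizers are exactly the old minimizers that use it. So the selected assignment does not change.

(ii) We first check that $e^{\theta_i}$ is the critical bid of a winner $i$. By Lemma 1(b), it wins with any log-bid below $\theta_i$. Suppose that it raises its log-bid above $\theta_i$. The other winners $g$ satisfy $y_g\le\theta_g$. So by (2), every $m'$ that uses $i$ has $L_y(m')\ge L_y(m)>L_y(m_i)$, and $i$ loses.

Now let $y$ be the true log-costs. Suppose that $T$ changes them to $y'$, and that the winner set $S'$ at $y'$ contains $T$. Then $y'_{-S'}=y_{-S'}$, so a member $i$ is paid $e^{\theta'_i}$, where $\theta_i'=\theta_i(S',y_{-S'})$.

By Lemma 1(b) applied to $S'$, relay $i$ wins against the true bids of the others whenever its log-bid is below $\theta'_i$. Its critical bid against those bids is therefore at least $e^{\theta_i'}$, and its truthful utility is at least $e^{\theta'_i}-b_i$. So it does not gain. A member that loses after misreporting has utility zero and does not gain either, which proves group-proofness.

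(iii) Let $m'$ assign the $D$ lowest bidders. Since $m$ minimizes the product,
$$\frac{\prod_j\Gamma_{m(j),j}}{\prod_j\Gamma_{m'(j),j}}\ge\frac{\prod_jb_{m(j)}}{\prod_jb_{m'(j)}}\ge1.\qquad∎$$

Let $\mathcal H=(R+D)^2\log(R+D)+(R+D)RD$ be the bound for the Hungarian algorithm used in [1], where the sum auction is implemented in time $O(D^2\mathcal H)$.

**Proposition 1.** The product auction takes $O(\mathcal H)$ arithmetic operations.

*Proof.* Step 1 is one minimum weight matching computation. The graph in Step 2 is built in time $O(RD)$, and the Bellman-Ford algorithm finds its distances in time $O(D^3)$. ∎

### 5.3 Constant Data Rate Case

In the setting of Section 4.2, put $y_i=\ln\alpha_i$ and $\ell_{i,j}=\ln(\bar P_{i,j}/\Gamma_j)$. Select the minimizer of $L_y$ as in Fig. 1, and pay $i=m(j)$ the amount $e^{\pi_j}\Gamma_j=e^{\theta_i}\bar P_{i,j}$.

**Proposition 2.** This auction is individually rational and group-proof.

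*Proof.* A winner's utility is $(e^{\theta_i}-\alpha_i)\bar P_{i,j}$. Under truthful bidding, this is nonnegative by Lemma 1(c).

Suppose that $T$ manipulates by changing $y$ to $y'$. Let $m'$ be the assignment selected at $y'$, and compute $\theta$ and $\sigma$ for $S'=R_{m'}$. Every member has positive utility, so $T\subseteq S'$ and $y_i<\theta_i$ on $T$. On $S'\setminus T$ we have $y_i=y_i'\le\theta_i$.

Let $z$ be $y$ or $y'$. By (2), the minimizers of $L_z$ are exactly the tight assignments that use every $i\in S'$ with $z_i<\theta_i$. Hence the minimizers at $y$ include $m'$ and form a subset of the minimizers at $y'$. The fixed order therefore selects $m'$ at $y$ too, with the same payments. So no member gains, a contradiction. ∎

**Remark 1.** A link that fails the interference test can be removed by setting $\ell_{i,j}=\infty$. If every relay is avoided by some feasible assignment, the path in the proof of Lemma 1(b) shows that all $\pi_j$ are finite. Lemma 1, Theorem 1(i)–(ii) and Proposition 2 then hold with the same proofs. We prove the uniqueness results below only when no link is removed.

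## 6 Uniqueness of the Product Auction

We return to the constant power case.

**Theorem 2.** Let $\mathcal A$ be an efficient, loser-independent and pair-proof auction. Suppose that $\Gamma$ is generic, or that each critical bid of $\mathcal A$ is a continuous function of the other bids. Then, at every tie-free bid vector, $\mathcal A$ has the same winners and payments as the product auction.

The theorem does not fix how the winners are distributed among the destinations, since the relays are indifferent to this.

We first study $D+1$ competing relays. Efficiency determines the loser at bid vectors where the destinations have no conflict of interest, and pair-proofness carries this conclusion to other bid vectors. Sections 6.1–6.3 do not use loser-independence.

### 6.1 Networks with One Spare Relay

Fix a set $N$ of $D+1$ relays. Apply Section 5.1 to the network that contains only these relays, taking any $D$ of them as $S$ and giving the remaining one log-bid $0$. This yields constants $\theta_i$, $\pi_j$ and $\sigma_{i,j}\ge0$. By Lemma 1(a), for every $k\in N$ there is a tight assignment $m_k$ with relay set $N-k$.

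For arbitrary bids, call $s_i=y_i-\theta_i$ the *level* of relay $i\in N$. Then
$$\ln x_{i,j}=\pi_j+s_i+\sigma_{i,j},\tag{3}$$
and hence
$$\min\{L_y(m):R_m=N-k\}=\sum_j\pi_j+\sum_{i\in N}s_i-s_k.\tag{4}$$
So, within $N$, the product is minimized by rejecting a relay of highest level.

Fix a compact interval $I$, and consider level vectors $s\in I^N$. Fix the bids outside $N$ so high that, for all such $s$, every outside relay has a higher cost per bit than every relay of $N$ at every destination. We call such bids *prohibitive*.

If an outside relay won, an unused relay of $N$ could replace it, contrary to efficiency. Thus all outside relays lose, and *exactly one relay of $N$ loses*.

Call $s$ *correct* if it has a unique relay of highest level, its *top relay*, and this relay loses under $\mathcal A$.

**Lemma 2.** Let $\mathcal A$ be efficient and pair-proof. Suppose that $\Gamma$ is generic or that the critical bids are continuous. Then every $s\in I^N$ with a unique top relay is correct.

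The proof, in Sections 6.2 and 6.3, is by induction. The next two lemmas provide its base and its step.

**Lemma 3.** Let $k$ be the unique top relay of $s$. If $m_k$ gives every destination a relay of least cost per bit, then $s$ is correct.

*Proof.* By (3), $x_{k,j}>x_{m_k(j),j}$ for every $j$. An assignment that uses $k$ is therefore worse than $m_k$ for one destination and better for none. So $k$ loses by efficiency. ∎

Given two relays $h$ and $k$, let $s[u,v]$ be the vector obtained from $s$ by setting $s_h=u$ and $s_k=v$.

**Lemma 4.** Let $k$ be the unique top relay of $s$, let $h\ne k$, and let $s_h\le r<s_k$. Suppose that:

(i) relay $h$ wins at $s[u,s_k]$ for some $u>r$;

(ii) for all sufficiently small $\varepsilon>0$, relay $h$ loses at $s[r+\varepsilon,r]$ and relay $k$ loses at $s[r,r+\varepsilon]$.

Then $s$ is correct.

*Proof.* Suppose that $k$ wins at $s$. Let the true costs have levels $s[r,r]$. By (ii), the critical bids of $h$ and $k$ are at most their true costs. So both have utility zero under truthful bidding.

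Now let them bid as in $s$. Relay $k$ wins and is paid at least its bid, whose level is $s_k>r$. By (i), the critical bid of $h$ has level at least $u>r\ge s_h$. So $h$ also wins and is paid more than its true cost. Both gain strictly, contrary to pair-proofness. ∎

### 6.2 Generic Data Rates

*Proof of Lemma 2 when $\Gamma$ is generic.* Consider the bipartite graph of tight links on $N\cup\mathbf D$. Along a cycle of tight links, the alternating sum of the $\ell_{i,j}$ would vanish. So by genericity the graph has no cycle.

Every destination $j$ has at least two tight links: if $i=m_k(j)$, then $m_i(j)\ne i$ provides a second one. A forest on $2D+1$ vertices has at most $2D$ edges. Hence the graph is a tree, and each destination has exactly two tight links.

We may therefore regard the destinations as the edges of a tree $\mathcal T$ on $N$, where each destination joins its two tight relays. A tight assignment that omits $k$ must give each edge its end farther from $k$, as one sees by moving outwards from $k$. This describes $m_k$ and shows that it is unique.

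Let $\delta$ be the smallest positive $\sigma_{i,j}$, or $\delta=1$ if there is none. We use Lemma 4 in the following form.

> $(*)$ Let $k$ be the unique top relay of $s$, let $h\neq k$, and let $\max_{i\ne k}s_i<r<s_k$. If $s[u,v]$ is correct for all distinct $u,v\in[r,s_k]$, then $s$ is correct.

Indeed, condition (ii) of Lemma 4 is immediate. For (i), take $r<u<s_k$. Then $k$ is the only loser in $N$ at $s[u,s_k]$, so $h$ wins.

*Step 1: vectors with $\max s-\min s<\delta$.* Let $U$ be the vertex set of a subtree of $\mathcal T$. The *parent* of a relay outside $U$ is its neighbour on the path towards $U$. Say that $s$ *descends from* $U$ if $U$ contains its unique top relay and no relay outside $U$ has a higher level than its parent. Every vector with a unique top relay descends from $N$. We prove correctness by induction on $|U|$.

Suppose that $U=\{k\}$. Then $m_k$ gives each edge an end of lowest level. A relay $i$ that is not an end of $j$ satisfies
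$$s_i+\sigma_{i,j}\ge s_i+\delta>s_{m_k(j)}.$$
So by (3), Lemma 3 applies.

Suppose that $|U|\ge2$. The subtree has at least two leaves, so we can choose a leaf $i$ other than the top relay $k$. Let $h$ be the neighbour of $i$ in $U$. If $h=k$, then $s$ already descends from $U-i$, and the induction hypothesis applies.

Otherwise, choose $r$ as in $(*)$ and distinct $u,v\in[r,s_k]$. The entries of $s[u,v]$ lie between $\min s$ and $\max s$. Its unique top relay is $h$ or $k$, and both belong to $U-i$. Each relay $g\notin U-i$ keeps its level, which is below $r$. There are two cases.

- If the parent of $g$ is $h$ or $k$, then the parent's level is at least $r$. This covers $g=i$.
- Otherwise $g\notin U$, and the levels of $g$ and its parent are unchanged.

Thus $s[u,v]$ descends from $U-i$ and is correct by induction. By $(*)$, so is $s$.

*Step 2: all vectors.* Call a relay *low* if its level is at most $\max s-\delta$. We use induction on the number of low relays. If there is none, Step 1 applies.

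Otherwise, let $h$ be low, and choose $r$ as in $(*)$ with $r>s_k-\delta$. For distinct $u,v\in[r,s_k]$, neither $h$ nor $k$ is low in $s[u,v]$. No other relay becomes low, because the maximum has not increased. So $s[u,v]$ is correct by induction, and $(*)$ shows that $s$ is correct. ∎

### 6.3 Continuous Critical Bids

*Proof of Lemma 2 when the critical bids are continuous.* Let $k$ be the unique top relay and let $r=\max_{i\ne k}s_i$. We use induction on the number $n$ of relays whose level is below $r$. If $n=0$, then Lemma 3 applies by (3).

Otherwise, choose $h$ with $s_h<r$. For small $\varepsilon>0$, each of $s[r+\varepsilon,r]$ and $s[r,r+\varepsilon]$ has a unique top relay, has second highest level $r$, and has $n-1$ relays below $r$. Both are correct by induction, which gives condition (ii) of Lemma 4.

In particular, when $h$ has level $r$, the critical bid of $k$ has level at most $r<s_k$. By continuity, that level stays below $s_k$ when $h$ has a level $u$ slightly above $r$. So $k$ loses at $s[u,s_k]$, and $h$ wins there. This gives condition (i), and Lemma 4 completes the induction. ∎

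### 6.4 Any Number of Relays

*Proof of Theorem 2.* Let $y$ be tie-free, and let $S$ be the winner set of $\mathcal A$. Suppose that $S$ is not the winner set of the product auction. By Lemma 1(a) and (c), there are $i\in S$ and $l\notin S$ such that $S-i+l$ admits a smaller product than $S$.

Put $N=S+l$. By (4), the levels in $N$ are distinct and $s_i>s_l$. Choose an interval $I$ that contains them. Raise the bids outside $N$, one at a time, until they are prohibitive. By loser-independence, the winner set is still $S$. So $l$ is the only loser in $N$, although it is not the top relay. This contradicts Lemma 2.

It remains to compare payments. Start at a tie-free vector and vary only $y_i$. The minimum of $L_y$ over assignments with a given relay set has slope $1$ if the set contains $i$, and slope $0$ otherwise. So the vector is tie-free for all but finitely many values of $y_i$. The two auctions therefore give $i$ the same critical bid, and hence the same payment. ∎

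If independence is imposed on the winners instead, uniqueness is much easier and needs neither genericity nor continuity.

**Proposition 3.** For every rate matrix, an efficient, truthful and winner-independent auction has the winners and payments of the product auction at every tie-free bid vector.

*Proof.* Let $m$ be the product assignment at a tie-free $y$, and let $S=R_m$. Then $y_i<\theta_i(S,y_{-S})$ on $S$, since equality would tie $m$ with $m_i$. Raise every $y_i$ with $i\in S$ to $\theta_i-\varepsilon$, for a small common $\varepsilon>0$.

Now $m$ gives each destination $j$ the least possible log-cost per bit, $\pi_j-\varepsilon$, while every relay outside $S$ gives at least $\pi_j$. Efficiency forces $S$ to win. By winner-independence, $S$ still wins when the bids are lowered back. The payments agree as in the proof of Theorem 2. ∎

Deferred-acceptance auctions [16] are truthful and winner-independent. So every efficient auction of that kind also agrees with the product auction at tie-free bid vectors.

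## 7 Comparison with Other Auctions

### 7.1 Auctions Based on Sums

For $q\ne0$, let $F_q(m)=\frac1q\sum_jx_{m(j),j}^{\,q}$. Minimizing $F_1$ gives the sum auction. Minimizing $F_{-1}$ maximizes the sum of the destinations' bits per unit cost.

**Theorem 3.** Let $D\ge2$ and $q\ne0$. Suppose that $\Gamma$ is generic and that no relay has equal rates to two destinations. Then no auction that minimizes $F_q$ is pair-proof, whatever its payments and tie-breaking rule. In particular, two relays can manipulate the sum auction.

*Proof.* Such an auction is efficient. Choose any set $N$ of $D+1$ relays, let $I=[-1,1]$, and give the other relays prohibitive bids. By Lemma 2, it suffices to find a level vector whose unique top relay wins.

Since $D\ge2$, the tree $\mathcal T$ has adjacent edges $j=\{k,h\}$ and $j'=\{h,l\}$. Both are tight for $h$, so $\pi_j-\pi_{j'}=\ell_{h,j}-\ell_{h,j'}\ne0$. Name them so that $e^{q\pi_{j'}}>e^{q\pi_j}$. Give $k$ the level $\varepsilon^2$, give $l$ the level $0$, and give all other relays of $N$ the level $-\varepsilon$.

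For small $\varepsilon>0$, the best assignment of $N-k$ under $F_q$ is $m_k$. This is because every other assignment of $N-k$ has a link that is not tight, and so is strictly worse at $\varepsilon=0$.

The assignments $m_k$ and $m_l$ differ only at $(j,j')$, where they use $(h,l)$ and $(k,h)$ respectively. By (3),
$$
\begin{aligned}
F_q(m_k)-F_q(m_l)&=\frac{e^{q\pi_j}\big(e^{-q\varepsilon}-e^{q\varepsilon^2}\big)+e^{q\pi_{j'}}\big(1-e^{-q\varepsilon}\big)}{q}\\
&=\big(e^{q\pi_{j'}}-e^{q\pi_j}\big)\varepsilon+O(\varepsilon^2)>0 .
\end{aligned}
$$
So the winner set is not $N-k$, and the top relay $k$ wins. The sum auction is truthful, so a set of at most two relays that manipulates it has exactly two members. ∎

**Remark 2.** For the sum auction, manipulation is not confined to ties. Apart from truthfulness, the proof of Lemma 2 excludes only the manipulations described in Lemma 4, so one of these must exist. In it, $h$ bids strictly below its critical bid. By the continuity of (1), we can lower the false bid of $k$ slightly so that both relays bid strictly below their critical bids and still gain. These strict inequalities persist on an open set of true cost vectors.

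### 7.2 None of the Three Conditions Can Be Dropped

The sum auction with a fixed tie-breaking order is efficient and loser-independent, so pair-proofness is needed in Theorem 2.

The VCG auction is the product auction run as if all rates were equal. It is therefore group-proof and loser-independent. Already for one destination with unequal rates it selects different winners, so efficiency is needed.

Loser-independence is also needed, even if the auction resists groups of every size.

**Proposition 4.** For $R=5$ and $D=3$, there are a generic rate matrix and an efficient, group-proof auction whose winners differ from those of the product auction on a nonempty open set of bid vectors.

*Proof.* Start from
$$(\ell_{i,j})=\begin{pmatrix}0&10&50\\20&50&20\\50&50&21\\40&20&50\\30&20&50\end{pmatrix}.$$
Keep $\ell_{4,2}=\ell_{5,2}=20$, and perturb the other entries by less than $0.01$ to make the matrix generic. Write assignments as $(m(1),m(2),m(3))$. Let $J=(-0.1,0.1)$. For $y\in J^5$, let $g$ be a lower bidder among relays 4 and 5. Inspection of the matrix shows that $L_y$ is minimized:

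- by $(1,g,2)$ overall;
- by $(2,g,3)$ without relay 1;
- by $(1,g,3)$ without relay 2.

*Construction.* Select $(5,1,2)$ when $y\in J^5$, and the product assignment otherwise. On $J^5$, destinations 2 and 3 get their unique cheapest relays, and destination 1 gets the cheapest remaining relay. So the rule is efficient.

Relays 1, 2 and 3 win exactly when they win in the product auction. When the other four log-bids lie in $J$, relay 4 wins if and only if $y_4\le-0.1$, and relay 5 wins if and only if $y_5<0.1$. Their thresholds are unchanged otherwise. So every relay has a critical bid, and paying these bids gives a truthful auction. The critical bid of relay 5 is never lower than in the product auction.

*Group-proofness.* Suppose that $T$ manipulates by moving to $y'$, where the winner set is $S'$. Then $T\subseteq S'$.

We claim that a winner $i\in\{1,2,3\}$ is paid $\exp\theta_i(S',y'_{-S'})$. Outside $J^5$, this is the product payment. Inside $J^5$ we have $i\in\{1,2\}$, and the critical log-bid of $i$ is
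$$y'_i+\min_{m:\,i\notin R_m}L_{y'}(m)-\min_mL_{y'}(m).$$
By the list above, this does not depend on $y'_4,y'_5\in J$. So we may evaluate it with $y'_5<y'_4$, where the product auction selects $S'=\{1,2,5\}$. This proves the claim.

The truthful utility of such a relay is the same as in the product auction. The proof of Theorem 1(ii) now shows that it does not gain. Since the auction is truthful, it follows that $T=\{4,5\}$.

If $y'_1,\dots,y'_4\in J$ and relay 5 wins, then the winners are $\{1,2,5\}$. This holds by construction for $y_5'\in J$, and by winner-independence of the product auction for lower $y'_5$. But relay 4 also wins at $y'$, so $y'_1,\dots,y'_4$ are not all in $J$.

Hence the winners at $y'$ and the payment to relay 5 are those of the product auction. The truthful utility of relay 5 is at least its truthful utility in that auction. By Theorem 1(ii) it does not gain, a contradiction. ∎

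### 7.3 Payments

Resistance to collusion can cost the BS more when the relays are honest. Under truthful bidding in Example 1, both auctions hire relays 1 and 3 and pay relay 1 the amount $2$. The sum auction pays relay 3 the amount $K+1$, whereas the product auction pays it $2K$.

## 8 Conclusions

We studied deterministic, individually rational relay auctions with constant power, spare relays and all links usable. Many such auctions are truthful, efficient in the costs per bit and loser-independent. If the rates are generic or the critical bids are continuous, then resistance to pairs leaves only the winners and payments of the product auction, apart from ties. That auction also resists groups of every size, and it extends to the constant data rate case, where the sum auction is not truthful. We leave open whether Theorem 2 extends to randomized auctions and to networks in which interference constraints remove links.
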